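# Learning a Social Network with Optimal Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaigner who can change opinions and watch the ensuing majority updates is able to reconstruct a hidden social network. Chistikov, Estrada, Paterson and Turrini showed that $O(n^2)$ observations and $O(n^3)$ interventions suffice for $n$ agents. We prove that the optimal budgets are $\Theta(n)$ and $\Theta(n^2)$. More generally, if every agent has at most $d\ge 3$ influencers, they are $\Theta(d\log(en/d))$ and $\Theta(nd\log(en/d))$. One deterministic strategy attains both bounds without knowing $d$. Each lower bound holds for randomised strategies, even when the other resource is unlimited. We also attain the general bounds with a randomised strategy that never errs and runs in expected polynomial time.

## KEYWORDS

Social Networks; Graph Inference; Synchronous Majority; Exact Learning; Query Complexity.

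## 1 INTRODUCTION

Algorithms for spreading an opinion through a population usually take the influence relations as input [10]. When these relations are hidden, they have to be inferred from the agents' behaviour. Chistikov, Estrada, Paterson and Turrini [4] formulated this as an exact learning problem. Agents hold binary opinions and simultaneously adopt the majority opinion of their influencers. A campaigner pays one *intervention* for each opinion she changes and one *observation* for each update of the network. The main theorem of [4] states that she can learn any network on $n$ agents with $O(n^2)$ observations and $O(n^3)$ interventions.

That strategy examines one agent at a time, although every observation shows the responses of all $n$ agents. The difficulty in using all the responses is that an individual influencer matters only when the others are almost evenly split, and different agents need different splits. There is also the question of whether a patient campaigner could save interventions by making many more observations. In this paper, we determine both budgets up to constant factors.

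**Our contribution.** First, Theorem 1 gives a deterministic strategy that learns any network with $O(\Delta\log(en/\Delta))$ observations and $O(n\Delta\log(en/\Delta))$ interventions. Here $\Delta$ is the largest number of influencers of an agent, and it is not known in advance. This improves both bounds of [4] by a factor of $n$ in general, and by more on sparse networks.

Second, Theorem 2 shows that both budgets are optimal for every bound $d\ge3$ on the number of influencers. In particular, unlimited observations save at most a constant factor in interventions.

Third, since the deterministic strategy uses exhaustive search, Theorem 3 provides a randomised strategy with budgets $O(n)$ and $O(n^2)$ that runs in expected polynomial time and still learns with certainty. Table 1 collects the bounds. The constants in our proofs are large, and we have not tried to optimise them.

**Table 1: Budgets for learning a network on $n$ agents.**

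| Learning task | Observation budget | Intervention budget |
|---|---|---|
| Any network, previous bounds [4] | $O(n^2)$ | $O(n^3)$ |
| Any network | $\Theta(n)$ | $\Theta(n^2)$ |
| At most $d$ influencers each, $3\le d<n$ | $\Theta(d\log(en/d))$ | $\Theta(nd\log(en/d))$ |

**Related literature.** Our results draw on network inference, the learning of threshold functions and query learning.

*Network Inference.* We know of no earlier improvement on the general bounds of [4]; see [8] for a recent survey. Qiu et al. [16] and Chistikov et al. [5] study PAC learning of networks from sampled updates. The latter prove that, for majority dynamics, this cannot be done efficiently unless $\mathsf{NP}=\mathsf{RP}$. Their learner does not choose the opinions.

*Threshold Functions.* Baum and Lyuu [3] and Lyuu and Rivin [12] proved that $O(n)$ random examples determine a fixed perceptron with weights $\pm1$ with high probability. Lemma 1 is a version of the separation estimate behind such results. Those results concern a target fixed before the sample is drawn, whereas a deterministic campaigner must succeed against every target. For Gaussian sign measurements, Mazumdar and Sangwan [15] efficiently recover a fixed $k$-sparse binary vector from $O(k\log n)$ samples. The guessing step of our efficient strategy adapts binary iterative hard thresholding [9, 14], and we claim no novelty for that method. Our addition is an efficient way to certify all $n$ guesses together.

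*Query Learning.* Abasi, Abdi and Bshouty [1] learn a single halfspace with small weights from membership queries. In our setting, $n$ functions must share their queries. Algorithm 1 follows the greedy splitting and scale-by-scale arguments of active learning [6, 7]. The lower bound uses the rectangle property familiar from communication complexity [11]. Our certificates start from the folklore doubling method for checking that coins have equal weight (see [2]).

**Paper structure.** Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives the efficient strategy, and Section 6 discusses what remains open.

## 2 PRELIMINARIES AND NOTATION

**Social Networks.** We use the model of [4]. A network is a directed graph $G$ without self-loops on $N=\{1,\dots,n\}$, where $n\ge2$. The in-neighbours of agent $i$ are its *influencers* and form the set $G_i^{-1}$. A *labelling* is a vector of opinions $x\in\{-1,+1\}^N$, and we write $x(S)=\sum_{j\in S}x_j$. In an *opinion diffusion step*, each agent changes its opinion exactly when a strict majority of its influencers disagree with it.

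The following description removes ties. Call a set *odd* if its size is odd, and for odd $T\subseteq N$ let $f_T(x)=\operatorname{sgn}x(T)$.

**Definition 1 (Voting Set).** *The voting set $T_i$ of agent $i$ is $G_i^{-1}$ if this set is odd, and $G_i^{-1}\cup\{i\}$ otherwise.*

After a diffusion step from $x$, agent $i$ holds opinion $f_{T_i}(x)$. Since $G_i^{-1}=T_i\setminus\{i\}$, learning $G$ is the same as learning $T_1,\dots,T_n$.

**Exact Learning.** In each round, the campaigner changes any set of current opinions, paying one intervention per agent. She then pays one observation and sees the result of one diffusion step, which becomes the current labelling. In particular, she can *query* any labelling $x$, obtaining $f_{T_i}(x)$ for all $i$, for one observation and at most $n$ interventions. She has learnt the network when only one graph is consistent with what she has seen.

**Estimates.** Put $L(d)=d\ln(en/d)$ for $1\le d\le n$, and $L(d)=n$ for $d>n$. This function is nondecreasing, satisfies $L(cd)\le cL(d)$ for $c\ge1$, and is at least $\ln(en)$. At most $e^{L(d)}$ subsets of $N$ have size at most $d$. For fixed $0<\gamma\le1$ and $1\le D\le n$, summing over the powers of two $k=1,2,4,\ldots\le D$ gives

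$$\sum_k \Big(\frac Dk\Big)^{1-\gamma}L(k)=D\sum_k\Big(\frac kD\Big)^{\gamma}\Big(\ln\frac{en}{D}+\ln\frac Dk\Big)=O(L(D)).\tag{1}$$

We write $H(p)=-p\ln p-(1-p)\ln(1-p)$ and $y_+=\max\{y,0\}$.

## 3 UPPER BOUNDS ON THE CAMPAIGNER'S BUDGET

If many voting sets are still feasible for an agent, most pairs of them are far apart. We first show that a random labelling separates distant sets with good probability. Averaging then yields a single query that makes progress for the network as a whole, whatever the answers are.

**Lemma 1.** *Let $T\ne T'$ be odd sets of size at most $D$. For a uniformly random labelling $x$,*

$$\mathbb P\big(f_T(x)\ne f_{T'}(x)\big)\ge\frac1{128}\sqrt{\frac{|T\triangle T'|}{D}}.$$

PROOF. By symmetry, assume that $R=T\setminus T'$ has size $r\ge|T\triangle T'|/2$, and put $t=|T|$. Reversing the opinions in $R$ preserves both the distribution of $x$ and the value of $f_{T'}$. It changes $f_T$ exactly when $|x(R)|>|x(T\setminus R)|$. The required probability is therefore at least half the probability of this event.

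We have $\mathbb E\,x(R)^2=r$ and $\mathbb E\,x(R)^4\le3r^2$. By the Paley–Zygmund inequality, $|x(R)|\ge\sqrt r/2$ with probability at least $3/16$. Condition on such a value $a=|x(R)|$.

As $t$ is odd, $x(T\setminus R)$ has the parity of $a-1$. Among integers of that parity, its $a$ most likely values are $-a+1,-a+3,\dots,a-1$. By Chebyshev's inequality, it lies in $(-2\sqrt t,2\sqrt t)$ with probability at least $3/4$, and this interval contains at most $3\sqrt t$ integers of that parity. Hence

$$\mathbb P\big(|x(T\setminus R)|<a\big)\ge\frac34\min\Big\{1,\frac a{3\sqrt t}\Big\}\ge\frac18\sqrt{\frac rt}.$$

The lemma follows because $\frac12\cdot\frac3{16}\cdot\frac1{8\sqrt2}>\frac1{128}$. □

### 3.1 Learning with a known size bound

**Algorithm 1**

1. **Input:** an integer $D\le n$ such that $|T_i|\le D$ for every $i$.
2. For each $i$, let $V_i$ be the family of all odd sets of size at most $D$.
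3. **While** some $V_i$ has more than one member:
   - Write $V_i^{\pm}(x)=\{T\in V_i:f_T(x)=\pm1\}$.
   - Query a labelling $x$ that maximises $g(x)=\sum_i\min\{|V_i^+(x)|,|V_i^-(x)|\}$.
   - Replace each $V_i$ by the part that agrees with the response of agent $i$.
4. **Return** the remaining member of each $V_i$.

**Lemma 2.** *Algorithm 1 returns $T_1,\dots,T_n$ after $O(L(D))$ queries.*

PROOF. The true voting sets are never discarded. Let $\Phi=\sum_i(|V_i|-1)$. A query $x$ decreases $\Phi$ by at least $g(x)$, and the algorithm stops when $\Phi=0$.

For $1\le k\le D$, put $b_k=\sum_{j<k}\binom nj$. If $|V_i|\ge2b_k$, two independent uniform members $T,T'$ of $V_i$ satisfy $|T\triangle T'|\ge k$ with probability at least $1/2$. For fixed $x$, they give different responses with probability

$$\frac{2|V_i^+(x)||V_i^-(x)|}{|V_i|^2}\le\frac{2\min\{|V_i^+(x)|,|V_i^-(x)|\}}{|V_i|}.$$

Averaging over uniform $x$ and applying Lemma 1, we obtain

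$$\mathbb E_x\min\{|V_i^+(x)|,|V_i^-(x)|\}\ge\frac{|V_i|}{512}\sqrt{k/D}.$$

Let $\theta_1=1$ and $\theta_k=4nb_k$ for $k\ge2$. If $\Phi\ge\theta_k$, the agents with $|V_i|<2b_k$ contribute at most $\Phi/2$ to $\Phi$; for $k=1$ they contribute nothing. Summing over the other agents shows that

$$\Phi\ge\theta_k\quad\Longrightarrow\quad\max_xg(x)\ge\frac{\Phi}{1024}\sqrt{k/D}.\tag{2}$$

Say that a query has *scale* $k$ if $k$ is the largest power of two with $k\le D$ and $\Phi\ge\theta_k$ just before the query. At that moment $1\le\Phi\le4ne^{L(2k)}$. Indeed, if $2k\le D$ then $\Phi<\theta_{2k}$, and otherwise $\Phi\le ne^{L(D)}\le ne^{L(2k)}$. By (2), the number of queries of scale $k$ is at most

$$1+1024\sqrt{D/k}\,\big(\ln(4n)+L(2k)\big)=O\big(\sqrt{D/k}\,L(k)\big).$$

Now apply (1) with $\gamma=1/2$. □

### 3.2 Finding a size bound

The campaigner can find a suitable $D$ herself. A slight bias towards $-1$ hardly affects a small voting set, but it almost always decides the vote of a large one.

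**Lemma 3.** *Let $d\ge1$ be an integer with $K:=10^4d\le n$. There is a list of $m=\lceil28L(K)\rceil$ labellings such that, for every odd set $T$:*

1. *if $|T|\le d$, then $f_T=+1$ on more than $m/4$ of them;*
2. *if $|T|\ge K$, then $f_T=+1$ on fewer than $m/4$ of them.*

PROOF. Draw all opinions in all labellings independently with mean $-\beta$, where $\beta=1/(10\sqrt d)$.

Let $|T|\le d$. The opinions in $T$ have $\chi^2$-divergence $(1+\beta^2)^{|T|}-1\le e^{0.01}-1$ from the uniform distribution. Their total variation distance from it is thus at most $\frac12\sqrt{e^{0.01}-1}<0.06$, so $\mathbb P(f_T=+1)\ge0.44$. By Hoeffding's inequality, the first assertion fails for $T$ with probability at most $e^{-m/14}$.

For a set $U$ of size $K$, put $\varphi_U(x)=(1+x(U)/(\beta K))_+$. The expression in brackets has mean zero, and $\beta^2K=100$. Hoeffding's lemma gives $\mathbb E\,e^{10\varphi_U}\le1+e^{1/2}<e$. So the sum of $\varphi_U$ over the list reaches $m/4$ with probability at most $e^{-3m/2}$.

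Since $e^{L(K)}(e^{-m/14}+e^{-3m/2})<1$, some list avoids all these events. Suppose that $|T|\ge K$. If $f_T(x)=+1$, the average of $x(U)$ over the $K$-subsets $U$ of $T$ is positive, so the average of $\varphi_U(x)$ is at least $1$. Summing over the list proves the second assertion. □

**Theorem 1.** *There is a deterministic strategy that, with no prior information, learns any network $G$ using $O(L(\Delta))$ observations and $O(nL(\Delta))$ interventions, where $\Delta=\max\{1,\max_i|G_i^{-1}|\}$. In particular, it always uses $O(n)$ observations and $O(n^2)$ interventions.*

PROOF. The campaigner tries $d=1,2,4,\dots$ in turn. If $10^4d>n$, she stops and sets $D=n$. Otherwise she queries the list of Lemma 3, which she finds by exhaustive search. If every agent responds with $+1$ to more than a quarter of the list, she stops and sets $D=10^4d$. In both cases, all voting sets have size at most $D$, and she runs Algorithm 1.

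All voting sets have size at most $\Delta+1$, so she stops with $d\le4\Delta$ and $D\le4\cdot10^4\Delta$. The lists contain $O(L(\Delta))$ queries in total, by (1) with $\gamma=1$. Algorithm 1 makes $O(L(\Delta))$ more, by Lemma 2. Each query costs at most $n$ interventions. □

## 4 LOWER BOUNDS ON THE CAMPAIGNER'S BUDGET

In this section, a strategy may be randomised. It *learns a class* if it outputs each network of the class with probability at least $1/2$ when run on that network. For any distribution on the class, we can fix the random choices and obtain a deterministic strategy that succeeds with probability at least $1/2$. We let the campaign start from a consensus. Starting from another fixed labelling saves at most $n$ interventions.

**Proposition 1.** *For $1\le d<n$, learning the networks with at most $d$ influencers per agent requires $\Omega(L(d))$ observations. Learning all networks requires at least $n-1$.*

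PROOF. The class has $M^n$ members, where $M=\sum_{j\le d}\binom{n-1}j\ge\max\{2^d,((n-1)/d)^d\}$. A deterministic strategy with $k$ observations has at most $2^{nk}$ possible outputs. Thus $k\ge\log_2M-1/n$. □

### 4.1 Networks that undo interventions

Counting alone does not give the intervention bound, since one intervention may reveal something about many agents and its effect may persist. We use networks in which the relevant effects last for a single round.

**Definition 2 (Relay Network).** *A relay network consists of a* leader *with no influencers, a set $R$ of* relays *whose only influencer is the leader, and a set of* listeners. *The influencers of each listener $i$ form an odd set $S_i\subseteq R$.*

We tell the campaigner the role of every agent, so only the sets $S_i$ are hidden. At the start of each round, the relays share an opinion $s$. Suppose that she changes the opinions of $X\subseteq R$. Listener $i$ then adopts $-s$ exactly when $|S_i\cap X|>|S_i|/2$, in which case we say that $X$ *triggers* $S_i$. She can predict everything else in the round. Thus only rounds with $X\neq\emptyset$, which we call *probes*, give information, and each costs at least $|X|$ interventions.

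**Proposition 2.** *For $n\ge6$, learning all networks requires at least $(n-3)(n-5)/4$ interventions, however many observations are allowed.*

PROOF. Take one listener and $n-2$ relays. Fix a relay $v$. At least $2^{n-4}$ subsets of $R\setminus\{v\}$ have size at least $(n-3)/2$. Add $v$ to those of even size, and draw the listener's set uniformly from the resulting family.

Probes of size at most $(n-3)/4$ trigger no member of this family. A deterministic strategy that makes at most $k$ larger probes has at most $2^k$ possible outputs. Success with probability $1/2$ therefore requires $k\ge n-5$. □

### 4.2 Networks with few influencers

When listeners have few influencers, small probes can trigger them. Moreover, the campaigner can aim these probes using what she has already learnt. We show that she cannot aim at enough listeners at once.

Put $\varepsilon=1/200$ and $q_0=4^{360}$, so that

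$$4q^{\varepsilon-1/36}\le q^{-4\varepsilon}\qquad\text{for all }q\ge q_0.\tag{3}$$

Let $r\ge3$ be odd and let $q\ge q_0$ be an integer with $rq\le n/2$. Take $rq$ relays, divided into $r$ blocks of size $q$, and $m=n-1-rq\ge n/3$ listeners. Let $\mathcal S$ be the family of the $q^r$ sets with exactly one relay from each block. Draw the sets $S_i$ independently and uniformly from $\mathcal S$.

Fix a deterministic strategy with intervention budget $I$. It makes at most $I$ probes, and we append empty ones so that there are exactly $I$. The *history* at time $t$ consists of the first $t$ probes and their answers.

Given a history, let $V_i\subseteq\mathcal S$ consist of the sets that agree with the answers of listener $i$. A tuple of sets produces this history exactly when it lies in $\prod_iV_i$. Conditionally on the history, the $S_i$ are therefore independent, and $S_i$ has the uniform distribution $\mu_i$ on $V_i$. Call listener $i$ *open* if $|V_i|>q^{(1-\varepsilon)r}$. For an open listener,

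$$\mu_i(\mathcal E)\le q^{\varepsilon r}\,|\mathcal E|/|\mathcal S|\qquad\text{for every }\mathcal E\subseteq\mathcal S.\tag{4}$$

By a *pair* we mean a set $u$ of two relays from different blocks. Let $w_i(u)$ be the probability under $\mu_i$ that $u\subseteq S_i$.

**Definition 3.** *A pair $u$ is* heavy *for listener $i$ if $w_i(u)>q^{-3/2}$, and* light *otherwise. A history is* regular *if every pair $u$ satisfies*

$$\sum_{i:\ u\text{ light for }i}w_i(u)\le 2m/q^2.$$

**Lemma 4.** *At any fixed time, the history is regular with probability at least $1-n^2e^{-\sqrt n/12}$.*

PROOF. Fix a pair $u$. Let $Y_i=q^{3/2}w_i(u)$ if $u$ is light for $i$, and $Y_i=0$ otherwise. Since $e^y\le1+(e-1)y$ on $[0,1]$,

$$\begin{aligned}\mathbb E\,e^{\sum_iY_i}&\le\mathbb E\prod_i\big(1+(e-1)q^{3/2}w_i(u)\big)\\&=\mathbb E\prod_i\big(1+(e-1)q^{3/2}\mathbf 1[u\subseteq S_i]\big)=\big(1+(e-1)q^{-1/2}\big)^m.\end{aligned}$$

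The first equality uses independence conditionally on the history. The second uses independence under the original distribution. By Markov's inequality, $\sum_iY_i>2m/\sqrt q$ with probability at most $e^{-(3-e)m/\sqrt q}\le e^{-\sqrt n/12}$. There are fewer than $n^2$ pairs. □

**Lemma 5.** *Fix a regular history and a set $X\subseteq R$. Put $\rho=|X|/(rq)$, and let $p_i$ be the probability under $\mu_i$ that $X$ triggers $S_i$. Then*

$$\sum_{i\text{ open}}p_i\le30\,m\rho^{3/2}.$$

PROOF. Triggering means that $|S_i\cap X|\ge h$, where $h=(r+1)/2\ge2$.

*Case 1: $\rho\le q^{-8\varepsilon}$.* The densities of $X$ in the blocks sum to $\rho r$. By a union bound over sets of $h$ blocks, $X$ triggers at most a fraction $(\rho r)^h/h!\le(2e\rho)^h$ of $\mathcal S$. For open $i$, (4) gives

$$p_i\le\min\{1,(2e\rho q^{2\varepsilon})^h\}\le(2e\rho q^{2\varepsilon})^2\le4e^2\rho^{3/2}\le30\rho^{3/2}.$$

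*Case 2: $\rho>q^{-8\varepsilon}$.* Call $S\in\mathcal S$ *exposed* for $i$ if it contains at least $r^2/18$ pairs that are heavy for $i$. We first bound the probability of this.

The values $w_i(u)$ over the $q^2$ pairs joining two given blocks sum to $1$. So at most a fraction $q^{-1/2}$ of those pairs are heavy. Partition the edges $\{a,b\}$ of the complete graph on the blocks into $r$ matchings, according to $a+b\bmod r$. An exposed set has at least $r/18$ heavy pairs along one of these matchings. For uniform $S\in\mathcal S$, the pairs along a matching are independent. Hence the exposed fraction of $\mathcal S$ is at most

$$r\,2^{r/2}q^{-r/36}\le(4q^{-1/36})^r.$$

By (3) and (4), for open $i$ the exposed sets have $\mu_i$-measure at most $q^{-4\varepsilon r}\le q^{-12\varepsilon}\le\rho^{3/2}$.

A triggered set contains at least $\binom h2=(r^2-1)/8\ge r^2/9$ pairs inside $X$. If it is not exposed, at least $r^2/18$ of them are light. Markov's inequality and regularity now give

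$$\begin{aligned}\sum_{i\text{ open}}p_i&\le m\rho^{3/2}+\frac{18}{r^2}\sum_{u\subseteq X}\ \sum_{i:\ u\text{ light for }i}w_i(u)\\&\le m\rho^{3/2}+\frac{18}{r^2}\cdot\frac{|X|^2}2\cdot\frac{2m}{q^2}=m\rho^{3/2}+18m\rho^2\le19m\rho^{3/2}.\qquad\square\end{aligned}$$

Because the exponent $3/2$ exceeds $1$, the information that a probe gives about open listeners is at most proportional to its cost. This yields the lower bound.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $3\le d<n$. Learning the networks with at most $d$ influencers per agent requires at least $cL(d)$ observations and at least $c\,nL(d)$ interventions. Each bound holds even if the other budget is unlimited.*

PROOF. Proposition 1 gives the first bound. For the second, let $r$ be the largest odd integer not exceeding $\min\{d,n/(2q_0)\}$, and let $q=\lfloor n/(2r)\rfloor$. Then $r\ge3$, $r=\Omega(d)$, $q\ge\max\{q_0,n/(4d)\}$ and $n/4\le rq\le n/2$. In particular, $r\ln q=\Omega(L(d))$.

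Consider a deterministic strategy with budget $I$ that succeeds with probability at least $1/2$ on the random network above. We may assume $I\le n^2$, since $L(d)\le n$. Put $\kappa=\varepsilon r\ln q\ge1$, and for the history at time $t$ define

$$\Psi_t=\sum_i\min\big\{\kappa,\ \ln(q^r/|V_i|)\big\}.$$

We have $\Psi_0=0$. A listener that is no longer open contributes $\kappa$ from then on.

If some listener is open at the end, the output is correct with conditional probability at most $q^{-(1-\varepsilon)r}\le1/4$. So with probability at least $1/4$, no listener is open at the end. This gives $\mathbb E\Psi_I\ge m\kappa/4$.

Given a history and the next probe $X$, the expected increase of $\ln(q^r/|V_i|)$ is $H(p_i)$. Also, $H(p)\le p\ln(1/p)+p\le3p^{2/3}$. After a regular history, concavity and Lemma 5 bound the expected increase of $\Psi$ by

$$\sum_{i\text{ open}}3p_i^{2/3}\le3m^{1/3}\big(30m\rho^{3/2}\big)^{2/3}\le\frac{30m|X|}{rq}.$$

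After any history, the expected increase is at most $m$. The sizes of the probes sum to at most $I$, so Lemma 4 yields

$$\frac{m\kappa}4\le\mathbb E\Psi_I\le\frac{30mI}{rq}+m\,n^4e^{-\sqrt n/12}.$$

For large $n$, it follows that $I\ge rq\kappa/240=\Omega(nL(d))$. □

**Remark 1.** *Some restriction on $d$ is necessary. If $d=1$, the campaigner can change one opinion in a consensus, see who follows, and restore the consensus. Doing so for every agent learns the network with $O(n)$ interventions, whereas $nL(1)=\Theta(n\log n)$.*

## 5 LEARNING IN POLYNOMIAL TIME

Our efficient strategy has two parts. The campaigner first guesses the voting sets from random queries. She then makes further queries whose answers either prove all the guesses or refute one of them.

### 5.1 Guessing the voting sets

We use iterative hard thresholding [9, 14], with a fresh batch of labellings for each iteration. The analysis for our setting is included for completeness.

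**Lemma 6.** *There is a polynomial-time algorithm that, for every odd $T\subseteq N$, returns $T$ with probability at least $1-n^{-2}$ when given $O(n)$ independent uniform labellings and the values of $f_T$ on them.*

PROOF. For each power of two $k\le n$, take a batch of $m_k=\lceil C(n/k)^{3/4}L(k)\rceil$ labellings, where $C$ is a constant chosen below. By (1), these batches have total size $O(n)$.

Suppose first that $t=|T|$ is known. For every set $U$ of size $t$,

$$\mathbb E[f_U(x)x_j]=\lambda\mathbf 1[j\in U],\qquad\text{where }\lambda=2^{-(t-1)}\binom{t-1}{(t-1)/2}\ge\frac1{\sqrt{2t}}.$$

Start with any $U$ of size $t$, and process the powers of two $k\le t$ in decreasing order. At stage $k$, compute the scores

$$c_j=\lambda\mathbf 1[j\in U]+\frac1{m_k}\sum_{x\text{ in batch }k}\big(f_T(x)-f_U(x)\big)x_j,$$

and replace $U$ by a set $U'$ of $t$ agents with the highest scores. Conditionally on $U$, we have $\mathbb Ec_j=\lambda\mathbf 1[j\in T]$. We claim that if $|T\setminus U|<2k$, then $|T\setminus U'|<k$ except with probability $n^{-4}$. The hypothesis holds at the first stage, and the conclusion at the last stage says that $U'=T$.

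Put $\delta=k/t$, $a=|T\setminus U|$ and $p=\mathbb P(f_T\ne f_U)$. A disagreement requires $-x(T\cap U)$ to lie strictly between $x(T\setminus U)$ and $x(U\setminus T)$. By parity, this leaves $|x(T\setminus U)-x(U\setminus T)|/2$ possible values, a number whose mean is at most $\sqrt{a/2}$. If $a\le t/2$, each value has probability at most $\sqrt{2/t}$, so $p\le\sqrt{a/t}$. If $a>t/2$, then trivially $p\le\sqrt{2a/t}$. In both cases $p\le2\sqrt\delta$.

If $|T\setminus U'|\ge k$, there are $k$-sets $J\subseteq T$ and $J'\subseteq N\setminus T$ with $\sum_{j\in J'}c_j\ge\sum_{j\in J}c_j$. Fix any two $k$-sets $J\subseteq T$ and $J'\subseteq N\setminus T$, and define

$$W=\frac{x(J')-x(J)}{\sqrt{2k}},\qquad Z=\big(f_T(x)-f_U(x)\big)W.$$

The inequality between the scores forces the batch average of $Z$ to exceed $\mathbb EZ$ by at least $k\lambda/\sqrt{2k}\ge\sqrt\delta/2$.

By Hoeffding's inequality, $\mathbb P(|W|\ge y)\le2e^{-y^2/2}$, so $\mathbb E[W^4e^{4|W|}]$ is bounded by an absolute constant. Use $e^y\le1+y+\frac12y^2e^{|y|}$ and the Cauchy–Schwarz inequality. For $0\le s\le1$, they give

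$$\mathbb Ee^{sZ}\le1+s\mathbb EZ+2s^2\sqrt{p\,\mathbb E[W^4e^{4|W|}]}\le\exp\big(s\mathbb EZ+C_1s^2\delta^{1/4}\big)$$

with an absolute constant $C_1\ge1$. Take $s=\delta^{1/4}/(4C_1)$ and $C=96C_1$. By Markov's inequality, the deviation above has probability at most $\exp(-m_k\delta^{3/4}/(16C_1))\le e^{-6L(k)}$. There are at most $e^{2L(k)}$ choices of $(J,J')$, and $e^{-4L(k)}\le n^{-4}$. This proves the claim.

As $t$ is unknown, run the procedure for every odd $t\le n$ on the same batches. This gives at most $n$ candidates, which include $T$ except with probability $n^{-3}$. Return a candidate that agrees with $f_T$ on $\lceil512\sqrt n\ln n\rceil$ further labellings, or an arbitrary odd set if there is none. By Lemma 1, each wrong candidate passes with probability at most $n^{-4}$. The total error probability is at most $2n^{-3}\le n^{-2}$. □

### 5.2 Certifying the guesses

**Definition 4 (Check).** *Let $(A,B,P,Q)$ be a partition of $N$, with empty parts allowed. Its* check *consists of two labellings: one is $+1$ exactly on $A\cup P$, and the other is $+1$ exactly on $A\cup Q$. The check* fits *an odd set $U$ if*

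$$|A\cap U|=|B\cap U|+1\qquad\text{and}\qquad|P\cap U|=|Q\cap U|.$$

**Lemma 7.** *Let $T$ and $U$ be odd, and suppose that $f_T=f_U$ on both labellings of a check that fits $U$.*

*(a) If $|A|=1$ and $B=N\setminus U$, then $T\subseteq U$.*

*(b) If $T\subseteq U$ and $B\cap U\subseteq T$, then $A\cap U\subseteq T$.*

PROOF. The two labellings $x,x'$ satisfy $x(U)=x'(U)=1$. Hence $x(T)\ge1$ and $x'(T)\ge1$. Adding these inequalities gives $|A\cap T|\ge|B\cap T|+1$. In (a), this forces $B\cap T=\emptyset$. In (b), it gives $|A\cap T|\ge|B\cap U|+1=|A\cap U|$, while $A\cap T\subseteq A\cap U$. □

Checks for a single set are easy to construct. Suppose that $C\subseteq U$ and $A\subseteq U\setminus C$, with $1\le|A|\le|C|+1$. Let $B$ consist of $N\setminus U$ and $|A|-1$ members of $C$. An even number of members of $U$ remain, and we split them equally between $P$ and $Q$. We call this a *private check for $A$ based on $C$*.

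Once $C\subseteq T\subseteq U$ is known, such a check certifies $A\subseteq T$. The certified part of $U$ can thus be doubled with two queries. Treating each agent separately would take $O(n\log n)$ queries. We remove the logarithm by sharing most of the checks.

**Lemma 8.** *Given odd sets $U_1,\dots,U_n$, one can construct, in expected polynomial time and without making queries, a list of $O(n)$ labellings with the following property. For every $i$ and every odd $T$, if $f_T=f_{U_i}$ on the whole list, then $T=U_i$.*

PROOF. For each $U_i$, include a check as in Lemma 7(a). It remains to certify $U_i\subseteq T$, given $T\subseteq U_i$.

For each power of two $\tau<2n$, consider the class of sets $U_i$ with $\tau/2<|U_i|\le\tau$. We give each class $O(\tau)$ shared checks, and each set an expected $O(1)$ private checks. The expected total is then $O(n)$. The list will be valid for every outcome of the random choices, so we can restart whenever its length exceeds twice the bound on its expectation.

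*Shared checks.* Fix $\tau$. Put $\alpha_j=(2/3)^j$, and let $J\ge0$ be least with $\alpha_J\tau\le1$. Let $C_0=N$. For $1\le j\le J$, obtain $C_j$ by keeping each member of $C_{j-1}$ independently with probability $2/3$, and put $A_j=C_{j-1}\setminus C_j$. An agent lies in $C_j$ with probability $\alpha_j$, and in $A_j$ with probability $\alpha_j/2$.

At each level $1\le j\le J$, generate $\lceil\tau\alpha_j^{1/4}\rceil$ checks independently, as follows. Take $A=A_j$. Put each member of $C_j$ into $B$ with probability $1/2$. Assign each remaining agent to $P$ or $Q$ by a fair coin. This gives $O(\tau)$ checks over all levels.

*Private checks.* Fix a set $U$ in the class, and let $t=|U|$. For each $v\in U\cap C_J$, add a private check for $\{v\}$ based on $\emptyset$. The expected number of these is $\alpha_Jt\le1$.

At level $j$, write $a=|U\cap A_j|$ and $c=|U\cap C_j|$. If $a\ge1$ and no shared check of this level fits $U$, add one private check for $\min\{a,c+1\}$ members of $U\cap A_j$, based on $U\cap C_j$. In that case, also add a singleton check for each other member of $U\cap A_j$. This uses at most $1+(a-c)_+$ checks.

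If $f_T=f_U$ on the list, Lemma 7(b) and downward induction show that $U\cap C_j\subseteq T$ for $j=J,\dots,0$. Hence $T=U$.

*Counting the private checks.* It suffices to show that two quantities have bounded sums over $1\le j\le J$: the expectation of $(a-c)_+$, and the probability that no shared check of level $j$ fits $U$.

Put $\mu=\mu_j=\alpha_jt$. These numbers form a geometric progression, and they exceed $1/3$ by the choice of $J$. Thus $\sum_je^{-\gamma\mu_j}=O(1)$ for every fixed $\gamma>0$. This deals with the first quantity, because

$$\mathbb E(a-c)_+\le\mathbb Ee^{(a-c)/2}=\Big(1+\frac{\alpha_j}2(e^{1/2}-1)-\alpha_j(1-e^{-1/2})\Big)^t\le e^{-\mu/15}.$$

For the second, let $s=\min\{\sqrt j,\sqrt\mu\}/20$. Call level $j$ *typical* if $|c-\mu|\le s\sqrt\mu$ and $|a-\mu/2|\le s\sqrt\mu$. By Chernoff's bound, it is atypical with probability at most

$$4e^{-s^2/3}\le4e^{-j/1200}+4e^{-\mu/1200},$$

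and these probabilities have a bounded sum. At a typical level, $1\le a\le c$ and $0.95\mu\le c\le1.05\mu$. Moreover,

$$\frac{(2(a-1)-c)^2}{c}\le\frac{(3s\sqrt\mu+2)^2}{0.95\mu}\le19s^2+26\le\frac j{20}+26.$$

We use the standard bound $\binom ck\ge e^{cH(k/c)}/\sqrt{2c}$ for $c\ge1$ and $0\le k\le c$ [13, Ch. 10, Lemma 7]. Together with $\ln2-H(p)\le(2p-1)^2$, it gives

$$2^{-c}\binom ck\ge\frac{e^{-(2k-c)^2/c}}{\sqrt{2c}}.\tag{5}$$

Condition on $C_0,\dots,C_J$, with level $j$ typical. By (5), a shared check of this level has $|B\cap U|=a-1$ with probability at least $e^{-26-j/20}/\sqrt{2c}$. In that event, the number $t-2a+1$ of remaining members of $U$ is even. They split equally between $P$ and $Q$ with probability at least $1/\sqrt{2t}$. So the check fits $U$ with probability at least

$$\frac{e^{-26-j/20}}{2\sqrt{ct}}\ge\frac{c_0e^{-j/20}}{\tau\sqrt{\alpha_j}},\qquad\text{where }c_0=e^{-26}/3.$$

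The checks are conditionally independent, and $\alpha_j^{-1/4}\ge e^{j/10}$. Hence none of them fits with probability at most $\exp(-c_0e^{j/20})$. These probabilities also have a bounded sum. □

**Theorem 3.** *There is a randomised strategy that learns any network, never returns a wrong answer and runs in expected polynomial time. It uses $O(n)$ observations and $O(n^2)$ interventions, both in expectation and with probability at least $1-1/n$.*

PROOF. The campaigner queries $O(n)$ uniform labellings and applies Lemma 6 to the responses of each agent. This gives guesses $U_1,\dots,U_n$. She then queries the list of Lemma 8. If every agent $i$ responds as $f_{U_i}$ predicts, then $T_i=U_i$ for all $i$, and she stops. Otherwise she starts again.

Each attempt uses $O(n)$ queries and expected polynomial time. By a union bound over the agents, it succeeds with probability at least $1-1/n$. □

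These expected budgets are optimal up to constants. A strategy that never errs, stopped when it would exceed twice its worst-case expected use of a resource, still succeeds with probability at least $1/2$. Propositions 1 and 2 therefore apply. If the budgets must hold on every run, the campaigner can switch to Theorem 1 after one failed attempt. Exhaustive search is then needed with probability at most $1/n$.

**Remark 2.** *For odd $n$, the network is a clique exactly when every voting set equals $N$. The same private checks, with $|A|=1,2,4,\dots$ until $N$ is exhausted, then serve all agents. So $2\lceil\log_2(n+1)\rceil$ observations and $O(n\log n)$ interventions decide whether the network is an odd clique. The bounds in [4, Proposition 1] are $2n+1$ and $n^2$.*

## 6 DISCUSSION

We have determined both budgets for learning a network under synchronous majority dynamics, up to constant factors. The result covers arbitrary networks and every bound $d\ge3$ on the number of influencers. For these classes, one strategy is asymptotically optimal in both resources, so there is no asymptotic trade-off between them in the worst case.

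Several questions remain. Our deterministic strategy does not run in polynomial time. Our polynomial-time strategy is randomised and attains only the general bounds. We do not know whether the budgets of Theorem 1 can be met deterministically in polynomial time. The optimal intervention budget for $d=2$ is also open: ties then make a listener's own opinion relevant, and the argument of Section 4 does not apply. Finally, it would be interesting to find the leading constants for arbitrary networks, where our lower bounds are $n-1$ observations and $(1/4-o(1))n^2$ interventions.

## REFERENCES

[1] Hasan Abasi, Ali Z. Abdi, and Nader H. Bshouty. 2014. Learning Boolean Halfspaces with Small Weights from Membership Queries. arXiv:1405.1535.

[2] Noga Alon and Van H. Vu. 1997. Anti-Hadamard Matrices, Coin Weighing, Threshold Gates, and Indecomposable Hypergraphs. *Journal of Combinatorial Theory, Series A* 79, 133–160.

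[3] Eric B. Baum and Yuh-Dauh Lyuu. 1991. The Transition to Perfect Generalization in Perceptrons. *Neural Computation* 3, 3, 386–401.

[4] Dmitry Chistikov, Luisa Estrada, Mike Paterson, and Paolo Turrini. 2024. Learning a Social Network by Influencing Opinions. In *Proceedings of AAMAS 2024*.

[5] Dmitry Chistikov, Luisa Estrada, Mike Paterson, and Paolo Turrini. 2026. On the Limits of PAC Learning of Networks from Opinion Dynamics. arXiv:2605.15033.

[6] Sanjoy Dasgupta. 2004. Analysis of a Greedy Active Learning Strategy. In *Advances in Neural Information Processing Systems* 17.

[7] Sanjoy Dasgupta. 2005. Coarse Sample Complexity Bounds for Active Learning. In *Advances in Neural Information Processing Systems* 18.

[8] Luisa Estrada, Sasha Glendinning, and Andrew Nugent. 2026. Speaking of Opinions: Comparing Approaches to Modelling Opinion Manipulation. arXiv:2601.07619.

[9] Laurent Jacques, Jason N. Laska, Petros T. Boufounos, and Richard G. Baraniuk. 2013. Robust 1-Bit Compressive Sensing via Binary Stable Embeddings of Sparse Vectors. *IEEE Transactions on Information Theory* 59, 4, 2082–2102.

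[10] David Kempe, Jon Kleinberg, and Éva Tardos. 2003. Maximizing the Spread of Influence through a Social Network. In *Proceedings of KDD 2003*, 137–146.

[11] Eyal Kushilevitz and Noam Nisan. 1997. *Communication Complexity*. Cambridge University Press.

[12] Yuh-Dauh Lyuu and Igor Rivin. 1992. Tight Bounds on Transition to Perfect Generalization in Perceptrons. *Neural Computation* 4, 6, 854–862.

[13] F. Jessie MacWilliams and Neil J. A. Sloane. 1977. *The Theory of Error-Correcting Codes*. North-Holland.

[14] Namiko Matsumoto and Arya Mazumdar. 2022. Binary Iterative Hard Thresholding Converges with Optimal Number of Measurements for 1-Bit Compressed Sensing. arXiv:2207.03427.

[15] Arya Mazumdar and Neha Sangwan. 2025. Exact Recovery of Sparse Binary Vectors from Generalized Linear Measurements. arXiv:2502.16008.

[16] Zirou Qiu et al. 2024. Learning the Topology and Behavior of Discrete Dynamical Systems. arXiv:2402.11686.
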